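# Replay in Turns: Which Buffers Let Fully Decentralized Q-Learning Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Q-learning relies on experience replay, but the buffer of a decentralized agent describes teammates that have since changed. For this reason, the convergence guarantee of multi-agent alternate Q-learning (MA2QL) requires a fresh buffer at every turn. We determine exactly which weightings of old experience preserve convergence. Give data of age $j$ the weight $w_j$, with $w_0=1$, and write $1/\sum_j w_jz^j=1-\sum_{j\ge1}f_jz^j$. With Q-functions on private histories, MA2QL converges in every finite-horizon Dec-POMDP if and only if $f_1\ge f_2\ge\cdots\ge0$. Random eviction satisfies this condition. First-in-first-out (FIFO) replay violates it for every length of at least two rounds. With Q-functions on states, only geometric weights converge in all episodic games, and no reuse of old data converges in all discounted games. Finally, we show that under random eviction one fresh episode per turn suffices for monotonic improvement with high probability, whereas one fixed game defeats all long FIFO buffers.

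## 1 Introduction

In fully decentralized cooperative multi-agent reinforcement learning (MARL), an agent learns from its own observations, its own actions and the team reward. Its environment changes whenever a teammate learns. Su et al. (2022) addressed this with MA2QL, in which only one agent learns at a time, and proved convergence to a Nash equilibrium under full observability.

Their guarantee assumes that all training data come from the current turn. Their deep implementation instead keeps a replay buffer across turns, and it is often run under partial observability. The survey of Jiang et al. (2024) identifies the need to refill the buffer as a limitation of the theory. The difficulty is older than MA2QL: Foerster et al. (2017) described the conflict between replay and independent Q-learning (IQL) as a central obstacle for deep MARL.

One might expect replay to be harmless when the stored policies are close to the current ones. We show that convergence is decided by the *shape* of the age distribution, and we find all shapes that work.

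| Q-function defined on | Tasks | Replay converges in all tasks exactly when |
|---|---|---|
| private histories | finite-horizon Dec-POMDPs | $f_1\ge f_2\ge\cdots\ge0$ |
| states | episodic Markov games | $w_j=\beta^j$ for some $\beta\in[0,1)$ |
| states | discounted Markov games | $w_j=0$ for all $j\ge1$ |

The first row allows almost the whole buffer to be stale. Its convergence bound does not depend on the numbers of agents, states, actions or observations. Outside its condition, three agents can fail in a one-step game.

The classification suggests changing the eviction rule in line 3 below.

| | **MA2QL with FIFO replay** | **MA2QL with random eviction** |
|---|---|---|
| 1 | repeat | repeat |
| 2 | for $i\gets1,n$ | for $i\gets1,n$ |
| 3 | **$i$ drops its oldest episode if full** | **$i$ drops each episode with probability $\alpha$** |
| 4 | $i$ explores and stores one episode | $i$ explores and stores one episode |
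| 5 | $i$ learns from its buffer | $i$ learns from its buffer |

With a small random tolerance for changing policy and a large buffer, the method on the right improves the team return at every policy change, with high probability. The method on the left can repeatedly reach a strict Nash equilibrium and then leave it.

## 2 Background

### 2.1 Preliminaries

**Dec-POMDP.** We consider a finite decentralized partially observable Markov decision process with $n$ agents, horizon $H$, observation set $Y$ and at most $A$ actions per agent. The common reward lies in $[0,1/H]$ and may depend on the step. A policy of agent $i$ maps its history $\tau=(o_1,a_1,\dots,o_h)$ to an action. The expected return is $J(\boldsymbol\pi)\in[0,1]$. A joint policy is an *$\varepsilon$-Nash equilibrium* if no agent can raise $J$ by more than $\varepsilon$ alone. A *one-step game* has $H=1$ and one observation. Our counterexamples use real rewards, which can be rescaled.

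**MA2QL.** In round $k=1,2,\dots$, agents $1,\dots,n$ take one turn each. During its turn, the learner acts uniformly at random and its teammates follow their current policies. The law of the learner's trajectory, including rewards, is its *batch* $B_i^k$. We work with exact laws until Section 3.3. The return of a policy $\pi$ against these teammates is
$$y_i^k(\pi)=J(\pi_1^k,\dots,\pi_{i-1}^k,\pi,\pi_{i+1}^{k-1},\dots,\pi_n^{k-1}).$$
The learner then chooses $\pi_i^k$, and it *switches* if $\pi_i^k\ne\pi_i^{k-1}$. A *warm-up* is a finite number of initial rounds in which these choices are prescribed arbitrarily.

**Replay.** A *profile* is a sequence $w_j\ge0$ with $w_0=1$ and $Z=\sum_jw_j<\infty$. Put $Z_k=\sum_{j<k}w_j$. In round $k$, agent $i$ trains on
$$D_i^k=\frac1{Z_k}\sum_{l=1}^kw_{k-l}B_i^l .$$
*No replay* is $w=(1,0,0,\dots)$. *FIFO* of length $L$ is $w_j=\mathbf 1[j<L]$. *Random eviction* is the geometric profile $w_j=\beta^j$.

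### 2.2 Alternate Q-Iteration on a Buffer

The buffer defines a *replay MDP*. Its states are the learner's histories, and its initial law, transitions and mean rewards are the corresponding conditional quantities under $D_i^k$. Q-iteration on the buffer solves this MDP. The next lemma is a standard consequence of perfect recall (Kuhn, 1953; Heinrich et al., 2015).

**Lemma 1 (replay value).** *The value of $\pi$ in the replay MDP is*
$$U_i^k(\pi)=\frac1{Z_k}\sum_{l=1}^kw_{k-l}\,y_i^l(\pi).\tag{1}$$

*Proof.* Let agent $i$ have $A_i$ actions, and write $D=D_i^k$. Uniform exploration gives $D(\tau,a)=D(\tau)/A_i$. Multiplying transition probabilities, $\pi$ reaches a step-$h$ history $\tau$ consistent with it with probability $A_i^{h-1}D(\tau)$. Its value is therefore
$$\sum_hA_i^h\,\mathbb E_D\big[r_h\mathbf 1[a_1,\dots,a_h\text{ agree with }\pi]\big].$$
This expression is linear in $D$ and equals $y_i^l(\pi)$ when $D=B_i^l$. ∎

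The learner adopts the greedy policy if the gain covers a tolerance $\varepsilon\ge0$:
$$\pi_i^k\in\arg\max_\pi\big\{U_i^k(\pi)-\varepsilon\mathbf 1[\pi\ne\pi_i^{k-1}]\big\}.\tag{2}$$

A profile is **safe** if every run with $\varepsilon>0$ has finitely many switches, in every task and after every warm-up.

A profile **cycles** in a task if some run is eventually periodic, includes a non-equilibrium joint policy in its period, and is forced after its warm-up for all sufficiently small $\varepsilon\ge0$. Thus a cycle also occurs under the plain greedy rule and does not depend on tie-breaking. A profile that cycles is not safe.

## 3 Method

We first classify the safe profiles for Q-functions on histories, and then for Q-functions on states. We then analyze an algorithm that uses sampled episodes. The proofs are in Appendix A.

### 3.1 Replay with Q-Functions on Histories

Define $f_1,f_2,\dots$ by the formal identity
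$$W(z)\Big(1-\sum_{j\ge1}f_jz^j\Big)=1,\qquad W(z)=\sum_{j\ge0}w_jz^j.\tag{3}$$
We call $w$ a **monotone renewal profile** if $f_1\ge f_2\ge\cdots\ge0$. In that case $\sum_jf_j=1-1/Z<1$. The age law $w/Z$ is then a geometric sum of independent steps with a nonincreasing mass function, as in the Pollaczek–Khinchine formula of queueing theory.

A switch made on stale data can lower the true return. For monotone renewal profiles, earlier switches of the same agent always cover the loss.

**Lemma 2 (amortized improvement).** *Let agent $i$ follow (2) with a monotone renewal profile, and let $N_K$ count its switches in the first $K$ rounds. Whatever its teammates do,*
$$\sum_{k=1}^K\big[y_i^k(\pi_i^k)-y_i^k(\pi_i^{k-1})\big]\ge\varepsilon N_K .$$
*With a warm-up, this holds up to an additive constant independent of $K$.*

For every other profile, the buffer can strictly recommend an endless sequence of switches that gain nothing.

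**Lemma 3 (rotation without gain).** *If $w$ is not a monotone renewal profile, then for every sufficiently large $p$ there is $g:\mathbb Z_p\to\mathbb R$ with $g(-1)=g(0)=0$ such that $G(d)=\sum_jw_jg(d+j)$ has its unique maximum at $d=0$.*

These lemmas give our main result.

**Theorem 1 (classification for Dec-POMDPs).** *A profile is safe if and only if it is a monotone renewal profile. More precisely:*

*(a) Let $w$ be a monotone renewal profile and let $\varepsilon>0$. Every run stops at an $\varepsilon$-Nash equilibrium. Without warm-up, after every turn,*
$$J(\boldsymbol\pi)\ge J(\boldsymbol\pi^0)+\varepsilon\cdot(\text{number of switches so far}).$$
*If moreover $T\ge1$ is an integer with $\sum_{j\ge T}w_j\le\varepsilon Z/2$, then the joint policy is a $2\varepsilon$-Nash equilibrium in all but at most $T/\varepsilon$ rounds.*

*(b) Let $w$ be any other profile, $n\ge3$ and $\delta>0$. There is an $n$-agent one-step game with rewards in $[0,1]$ in which $w$ cycles without warm-up. From some round on, the return is always at most $\max_jw_j/Z+\delta$, while some agent could always obtain $1$ by deviating alone.*

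**Corollary 1.** *Every summable mixture of geometric profiles is safe, including $w_j=(j+1)^{-s}$ for $s>1$. Apart from no replay, no profile of finite support is safe. FIFO of length $L\ge2$ can keep the return at most $1/L+\delta$ forever, with the optimum $1$ always one unilateral deviation away.*

Taking turns is essential in Theorem 1.

**Remark (simultaneous updates).** Suppose that every batch of round $k$ is collected against $\boldsymbol\pi^{k-1}$, as in IQL. Then no profile is safe.

To see this, choose $p\ge3$ so large that $\omega=e^{2\pi\mathrm i/p}$ satisfies $W(\omega)\ne0$. Take three agents with actions in $\mathbb Z_p$. Pay $\operatorname{Re}(\omega^d/W(\omega))$ when one agent plays $k+d$ and the other two play $k-1$, and pay zero otherwise. If all agents have chosen $l$ in each round $l<k$, the replay value of action $k+d$ is $\cos(2\pi d/p)/Z+o(1)$ as $k\to\infty$. After a long warm-up they therefore rotate forever, for all small $\varepsilon$.

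### 3.2 Replay with Q-Functions on States

Now suppose that the state is observed and each agent learns $Q_i(s,a_i)$, as in the theory of Su et al. (2022). In an *episodic* game, the states are partitioned into $H$ layers. In a *discounted* game, the horizon is infinite and a batch weights step $t$ by $\gamma^t$. Action sets may depend on the state. We assume that all initial and transition probabilities are positive, within the appropriate layer in the episodic case. Every batch then covers every state.

The replay MDP now pools all transitions from the same state, and we apply the tolerance at each state. That is, the learner subtracts $\varepsilon$ from the replay reward whenever $a\ne\pi_i^{k-1}(s)$, and it acts greedily for the resulting optimal Q-function. If switching stops, the replay MDPs converge to the true ones. The limit is then an $H\varepsilon$-Nash equilibrium in the episodic case and an $\varepsilon/(1-\gamma)$-Nash equilibrium in the discounted case.

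**Theorem 2 (classification for Markov games).**

*(a) A profile is safe for episodic games if and only if it is geometric. Every other profile cycles in a game with at most four agents and horizon at most two.*

*(b) Fix any $\gamma\in(0,1)$. A profile is safe for $\gamma$-discounted games if and only if it is no replay. Every other profile cycles in a game with at most four states.*

Thus the fresh-buffer assumption of MA2QL is necessary in its original setting. Conditioning on histories removes the need for it, even when the state is hidden.

### 3.3 MA2QL with Random Eviction

We now replace exact batches by single episodes. Fix $\varepsilon,\alpha\in(0,1)$. Each agent draws a private tolerance $\theta$ uniformly from $[\varepsilon,2\varepsilon]$ when learning starts, and redraws it after each of its switches. A turn has three steps.

- The learner deletes each stored episode independently with probability $\alpha$. It then plays and stores one uniformly exploring episode.
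- It solves the empirical replay MDP on histories, giving value zero to unvisited history–action pairs. Let $\hat U(\pi)$ be the value of $\pi$ in this MDP, multiplied by $\alpha$ times the buffer size. This factor is close to one once the buffer has filled.
- It switches to the greedy policy if this raises $\hat U$ by more than $\theta$.

**Theorem 3 (one episode per turn).** *Let $\delta\in(0,1)$, and put*
$$N=\lceil2/\varepsilon\rceil,\qquad\Gamma=(4A|Y|)^H,\qquad\eta=\frac{\delta\varepsilon^2}{40N(2n+N)}.$$
*Run the algorithm in any Dec-POMDP for $K$ rounds, including a possibly empty warm-up, with*
$$1/\alpha\ge48\,\Gamma^2\eta^{-2}\log(6nK\Gamma/\delta).$$
*With probability at least $1-\delta$, both of the following hold after the warm-up.*

1. *Every switch after the first round raises $J$ by more than $\varepsilon/2$.*
2. *The joint policy is a $3\varepsilon$-Nash equilibrium in all but at most $N\lceil\alpha^{-1}\log(4/\varepsilon)\rceil$ rounds.*

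Without warm-up there is no switch in the first round, since $\hat U\le\alpha<\varepsilon$. The required buffer size is polynomial in $n$, logarithmic in $K$ and independent of the number of hidden states. Like the history table itself, it is exponential in $H$.

## 4 Related Work

**Replay.** Foerster et al. (2017) stabilize multi-agent replay with importance weights and fingerprints. Omidshafiei et al. (2017) synchronize the samples drawn by different agents. Both approaches are supported empirically. Jiang and Lu (2023) obtain guarantees for a modified Bellman operator by keeping data from different teammate policies apart. Szlak and Shamir (2021) prove convergence of replay in a fixed single-agent MDP. We know of no earlier necessary and sufficient condition on replay weights for decentralized convergence.

**Decentralized learning.** Alternating optimization appears in Dec-POMDP planning (Nair et al., 2003) and in multi-agent dynamic programming (Bertsekas, 2020). Arslan and Yüksel (2017) use tolerances, inertia and long phases with fixed policies. Baudin and Laraki (2022) and Donmez et al. (2026) prove convergence of fictitious-play and actor-critic dynamics in fully observable identical-interest stochastic games. These works do not treat general replay weights.

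**Learning in games.** By Lemma 1, rule (2) is an alternating, weighted form of joint strategy fictitious play. Marden et al. (2009) prove convergence of that process with inertia, for uniform and geometric memory. Young (1993) obtains convergence with bounded memory through incomplete random sampling.

For geometric weights, Lemma 2 reduces to the known *improvement principle* that each switch is an improvement (Monderer and Sela, 1997; Berger, 2007; Marden et al., 2009). We also use this principle in Theorems 2(a) and 3. Our contributions are its amortized form for general weights, the converse, the two state-based classifications and the sampled guarantee.

The summation in Lemma 2 is in the spirit of the multipliers of Zames and Falb (1968) and of counterclockwise dissipativity (Angeli, 2006; Martins et al., 2024). The property of geometric mixtures used in Corollary 1 goes back to Kaluza (1928).

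## 5 A Didactic Game

The game in Theorem 1(b) depends on the profile. This leaves open the possibility that, in any fixed task, a sufficiently long FIFO buffer works. The following game rules that out.

There are twelve agents, indexed modulo 12, with two actions each. Let $z_0$ be the all-zero joint action. Obtain $z_v$ from $z_{v-1}$ by flipping the action of agent $v$, so that the sequence has period 24. Give $z_v$ the reward $0$, $5$ or $10$ according as $v\equiv0$, $1$ or $2\pmod3$. Flipping agent $i$ at $z_v$ changes the reward by the amount below, where $t\equiv v-i\pmod{12}$.

| | $t=-3$ | $t=-2$ | $t=-1$ | $t=0$ | $t=1$ | $2\le t\le8$ |
|---|---|---|---|---|---|---|
| $i\equiv1\pmod3$ | $-1$ | $-1$ | $5$ | $-5$ | $-11$ | $-1$ |
| $i\equiv2\pmod3$ | $-1$ | $-1$ | $5$ | $-5$ | $-5$ | $-1$ |
| $i\equiv0\pmod3$ | $110$ | $-10$ | $-10$ | $10$ | $4$ | $-30$ |

All remaining joint actions have reward zero. The $z_v$ with $v\equiv2\pmod3$ are strict Nash equilibria, and the other $z_v$ are not equilibria.

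**Theorem 4 (long FIFO buffers fail).** *There are constants $L_0$ and $\varepsilon_0>0$ with the following property. Suppose that a learner keeps its action when the replay gain from flipping is at most $0$, and flips when that gain exceeds $\varepsilon_0$. For FIFO of any length $L\ge L_0$, there is a warm-up after which play follows the cycle $(z_v)$ forever. Each $z_v$ lasts between $L/7$ and $L/5$ rounds. The same holds if every agent records a batch against the policies in force at every turn of the last $L$ rounds.*

The hypothesis leaves room for sampling error. Suppose that each learner samples one episode per turn and uses tolerances in $[\varepsilon,2\varepsilon]$, where $0<\varepsilon\le\varepsilon_0/3$. Apply Azuma's inequality to the count and the reward sum of each action in each window. For some $c=c(\varepsilon)>0$ and all large $L$, with probability at least $1-e^{-cL}$, all estimated gains are accurate to $\varepsilon$ for $e^{cL}$ rounds. The cycle persists throughout that time.

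## 6 Conclusion and Discussion

We have classified the age profiles under which alternate Q-learning converges. On private histories they are exactly the monotone renewal profiles. On states they reduce to geometric profiles in episodic games, and to no replay in discounted games. Random eviction also works on histories with a single fresh episode per turn.

These are worst-case statements about tabular learners that explore uniformly and solve their replay MDP. They do not cover neural approximation, prioritized replay or exploration that depends on the current Q-values. The equilibrium reached need not be optimal. Theorem 3 reduces the fresh data needed per turn, and we do not claim that it reduces total sample complexity. The number of agents in Theorem 2(b) depends on $w$ and $\gamma$. The classification for exactly two agents remains open.

## References

- D. Angeli. Systems with counterclockwise input–output dynamics. *IEEE Trans. Automatic Control*, 2006.
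- G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Trans. Automatic Control*, 2017.
- L. Baudin and R. Laraki. Best-response dynamics and fictitious play in identical-interest and zero-sum stochastic games. arXiv:2111.04317, 2022.
- U. Berger. Brown's original fictitious play. *J. Economic Theory*, 2007.
- D. Bertsekas. Multiagent value iteration algorithms in dynamic programming and reinforcement learning. arXiv:2005.01627, 2020.
- A. S. Donmez, Y. Arslantas and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.
- J. Foerster et al. Stabilising experience replay for deep multi-agent reinforcement learning. *ICML*, 2017.
- J. Heinrich, M. Lanctot and D. Silver. Fictitious self-play in extensive-form games. *ICML*, 2015.
- J. Jiang and Z. Lu. Best possible Q-learning. arXiv:2302.01188, 2023.
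- J. Jiang, K. Su and Z. Lu. Fully decentralized cooperative multi-agent reinforcement learning: A survey. arXiv:2401.04934, 2024.
- T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Zeitschrift*, 1928.
- H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- J. R. Marden, G. Arslan and J. S. Shamma. Joint strategy fictitious play with inertia for potential games. *IEEE Trans. Automatic Control*, 2009.
- N. C. Martins, J. Certório and M. S. Hankins. Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning. Preprint, 2024.
- D. Monderer and A. Sela. Fictitious play and no-cycling conditions. Working paper, 1997.
- R. Nair et al. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. *IJCAI*, 2003.
- S. Omidshafiei et al. Deep decentralized multi-task multi-agent reinforcement learning under partial observability. *ICML*, 2017.
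- K. Su, S. Zhou, J. Jiang, C. Gan, X. Wang and Z. Lu. MA2QL: A minimalist approach to fully decentralized multi-agent reinforcement learning. arXiv:2209.08244, 2022.
- L. Szlak and O. Shamir. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.
- H. P. Young. The evolution of conventions. *Econometrica*, 1993.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## Appendix A: Proofs

### A.1 Proof for Lemma 2

Drop the index $i$. Using (3) to invert (1) and the definition of $Z_k$ gives
$$y^k=Z_kU^k-\sum_{l=1}^{k-1}f_{k-l}Z_lU^l,\qquad1=Z_k-\sum_{l=1}^{k-1}f_{k-l}Z_l.\tag{4}$$
For $k\ge l-1$, define
$$R(l,k)=Z_l\big[U^l(\pi^l)-U^l(\pi^k)+\varepsilon(N_k-N_l)\big].$$
Clearly $R(l,l)=0$. A switch gains at least $\varepsilon$ in replay value, so $R(l,l-1)\ge0$. For $k>l$, either $\pi^k=\pi^l$ or $N_k-N_l\ge1$. Since $\pi^l$ is $\varepsilon$-optimal for $U^l$, we have $R(l,k)\ge0$ in both cases.

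By (4),
$$y^k(\pi^k)-y^k(\pi^{k-1})-\varepsilon(N_k-N_{k-1})=R(k,k-1)+\sum_{l=1}^{k-1}f_{k-l}\big[R(l,k)-R(l,k-1)\big].$$
Summed over $k\le K$, the right side equals
$$\sum_{l=1}^KR(l,l-1)+\sum_{l=1}^{K-1}\Big[\sum_{k=l+1}^{K-1}(f_{k-l}-f_{k-l+1})R(l,k)+f_{K-l}R(l,K)\Big].$$
Every term is nonnegative, which proves the inequality.

If $l$ is a warm-up round, we still have $R(l,k)\ge-Z(1+\varepsilon)$, and the coefficients attached to $l$ sum to at most $1+f_1$. The finitely many warm-up rounds therefore cost only a constant. ∎

### A.2 Proof for Lemma 3

**Step 1: a solution on a half-line.** Let $X$ be the space of real sequences indexed by $d\ge-1$ that tend to zero, with the sup norm. The formula $(\mathcal Tg)(d)=\sum_jw_jg(d+j)$ defines a bounded operator on $X$. Consider the subspace and the nonempty open convex cone
$$E=\{\mathcal Tg:g\in X,\ g(-1)=g(0)\},\qquad C=\{G\in X:G(0)>\sup_{d\ne0}G(d)\}.$$

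Suppose that they are disjoint. By the Hahn–Banach theorem, some nonzero $\nu\in\ell^1$ vanishes on $E$ and is nonnegative on the closure of $C$. That closure contains $-\mathbf 1_{\{d\}}$ for $d\ne0$, and $\mathbf 1_{\{-1,\dots,D\}}$ for $D\ge0$. Hence
$$\nu_d\le0\quad(d\ne0),\qquad\sum_{d\le D}\nu_d\ge0\quad(D\ge0).\tag{5}$$

We have $\langle\nu,\mathcal Tg\rangle=\langle\nu*w,g\rangle$. Since this vanishes whenever $g(-1)=g(0)$, it follows that $\nu*w=\kappa(\mathbf 1_{\{0\}}-\mathbf 1_{\{-1\}})$ for some $\kappa$. By (3), as formal series,
$$\sum_d\nu_dz^d=\kappa(1-z^{-1})\Big(1-\sum_jf_jz^j\Big).$$
Thus $\nu_{-1}=-\kappa$, $\nu_0=\kappa(1+f_1)$, and $\nu_d=\kappa(f_{d+1}-f_d)$ for $d\ge1$. Since $\nu\ne0$, (5) gives $\kappa>0$. It then gives $f_{d+1}\le f_d$ for $d\ge1$ and $f_{D+1}\ge0$ for $D\ge0$. This contradicts the hypothesis on $w$.

So some $g$ with $g(-1)=g(0)$ has $G=\mathcal Tg\in C$. As $C$ is open, we may take $g$ to have finite support. Put
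$$3\mu=G(0)-\sup_{d\ne0}G(d)>0,\qquad b=\|g\|_\infty .$$
Since $G$ vanishes eventually, $G(0)\ge3\mu$.

**Step 2: extension to $\mathbb Z$.** Choose $D\ge2$ with $b\sum_{j\ge D}w_j\le\mu$. Set $g=-bZ$ on $[-D,-2]$ and $g=0$ below $-D$. This leaves $G(d)$ unchanged for $d\ge-1$. It gives $G(d)\le0$ on $[-D,-2]$ and $G(d)\le\mu$ for $d<-D$. Hence $G(d)\le G(0)-2\mu$ for every $d\ne0$, and $G\in\ell^1(\mathbb Z)$.

**Step 3: periodization.** Let $g_p(d)=\sum_{q\in\mathbb Z}g(d+qp)$. Its transform is $G_p(d)=\sum_qG(d+qp)$. For large $p$, we have $g_p(-1)=g_p(0)$ and
$$|G_p(d)-G(d)|\le\sum_{|e|\ge p/2}|G(e)|\le\mu/2\qquad(|d|\le p/2).$$
So $G_p$ has its unique maximum on $\mathbb Z_p$ at $0$. Subtracting the constant $g_p(0)$ from $g_p$ finishes the proof. ∎

### A.3 Proof for Theorem 1

**Part (a).** The quantity $y_i^k(\pi_i^k)-y_i^k(\pi_i^{k-1})$ is the change in $J$ during that turn. Apply Lemma 2 to each agent, up to its most recent turn, and add the results. The left sides telescope to $J(\boldsymbol\pi)-J(\boldsymbol\pi^0)$. This proves the displayed inequality and bounds the number of switches by $1/\varepsilon$. With a warm-up, the number is still finite.

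After the last switch, $U_i^k$ converges to the true return against the final teammates. By (2), the final joint policy is an $\varepsilon$-Nash equilibrium.

Suppose that no switch occurs in rounds $k-T+1,\dots,k$. In round $k$, batches of age at least $T$ have total weight at most $1-Z_T/Z\le\varepsilon/2$. Hence $\|U_i^k-y_i^k\|_\infty\le\varepsilon/2$ for all $i$, and $\boldsymbol\pi^k$ is a $2\varepsilon$-Nash equilibrium. Each switch excludes at most $T$ values of $k$.

**Part (b).** We build the game in three steps.

*Step 1: rotation.* For $k,d\in\mathbb Z_p$, define the joint action
$$z(k,i,d)=(\underbrace{k,\dots,k}_{i-1},\ k+d,\ \underbrace{k-1,\dots,k-1}_{n-i}).$$
For $n,p\ge3$, the only coincidences among these are
$$z(k,i,0)=z(k,i+1,-1)\quad(i<n),\qquad z(k,n,0)=z(k+1,1,-1).\tag{6}$$
To check this, put $x_j=a_j-a_{j+1}$ for $1\le j<n$ and $x_0=x_n=a_n-a_1+1$. At $z(k,i,d)$ we have $(x_{i-1},x_i)=(-d,d+1)$, and the other coordinates vanish. If $d\notin\{-1,0\}$, the support of $x$ identifies $i$, and then $d$ and $k$ are determined. Otherwise $x$ is a unit vector, which gives (6).

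Call a run a *rotation* if every agent chooses $k\bmod p$ in round $k$. In a rotation, the batch of age $j$ evaluates action $k+d$ of agent $i$ at
$$z(k-j,i,d+j).\tag{7}$$
Take $g$ from Lemma 3. Set $u(z(k,i,d))=g(d)$, and set $u=0$ elsewhere. This is consistent by (6). By (7), the replay value of action $k+d$ along a rotation tends to $G(d)/Z$. So for some $\mu>0$ and all large $k$, action $k$ is best by a margin of at least $\mu$. Fix $k_0$ such that this holds for all $k\ge k_0$.

*Step 2: removing the warm-up.* Give each agent the actions $0,\dots,k_0+p-1$, and call $\min(a,k_0)$ the *level* of action $a$. The reward is $u(\mathbf a\bmod p)$ plus a bonus. The bonus is $M^{\text{sum of levels}}$ if the level vector has the form $(l,\dots,l,l-1,\dots,l-1)$, where either block may be empty. Otherwise the bonus is zero. Start all agents at action $0$.

We show by induction over turns that in round $k$ each agent chooses the action of level $\min(k,k_0)$ that is congruent to $k$. At the turn of agent $i$, put $m=\min\{(k-1)n+i,\,nk_0\}$. An action of the claimed level earns the bonus $M^m$ against the newest batch, whose weight is at least $1/Z$. An action of any other level earns a bonus of at most $M^{m-1}$ against every batch. If $M/Z-1>2\|g\|_\infty+\mu$, the claimed level therefore wins by at least $\mu$.

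For $k<k_0$, this level contains only one action. For $k\ge k_0$, its $p$ actions have equal bonuses, and Step 1 selects the claimed one.

*Step 3: a large equilibrium gap.* Put $\omega=\max_jw_j/Z$. No replay is a monotone renewal profile, so $\omega<1$, and we may assume $\omega+\delta<1$. Choose $p$, and then $k_0$, so large that in rounds $k\ge k_0$ each residue class of ages modulo $p$ has total weight at most $\omega+\delta/4$. Rescale the rewards of Step 2 into $[\omega+\delta/2,\,\omega+\delta]$.

Give each agent $i$ an extra action $*_c$ for each $c\in\mathbb Z_p$. It pays $1$ when the teammates act as they do at agent $i$'s turn in the rounds $k>k_0$ with $k\equiv c$. Every other joint action containing an extra action pays $0$.

Along the run of Step 2, the replay value of $*_c$ is zero before round $k_0$ and at most $\omega+\delta/4$ from then on. So that run is still forced for all small $\varepsilon$. At every turn after round $k_0$, its return is at most $\omega+\delta$, and the learner has an action that pays $1$. ∎

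### A.4 Proof for Corollary 1

Let $w_j=\int x^j\,d\rho(x)$ for a probability measure $\rho$ on $[0,1)$. On $L^2(\rho)$, let $X$ be multiplication by $x$, and let $P$ be the projection orthogonal to the constants.

Insert $I=P+(I-P)$ between the factors of $w_j=\langle1,X^j1\rangle$, and split at the first occurrence of $I-P$. This gives
$$w_j=\sum_{l=1}^j\langle1,X(PX)^{l-1}1\rangle\,w_{j-l}.$$
By (3), $f_l=\langle v,B^{l-1}v\rangle$, where $v=X^{1/2}1$ and $B=X^{1/2}PX^{1/2}$. Since $0\preceq B\preceq I$, the $f_l$ are nonnegative and nonincreasing. The power law arises from $x=e^{-t}$, with $t$ gamma distributed of shape $s$ and rate one.

For a monotone renewal profile, $f_1=0$ implies no replay, while $f_1>0$ implies $w_j\ge f_1^j>0$ for all $j$. The remaining claims follow from Theorem 1. ∎

### A.5 Proof for Theorem 2

**Sufficiency in (a).** We use backward induction on the layers. Suppose that switching has stopped in all layers after $h$. Each state has probability at least some $d_{\min}>0$ in every batch, so the weight of any fixed batch at any state tends to zero. The replay values of all agents in layer $h+1$ therefore converge to the same true continuation value $V$. For $h=H$, take $V=0$.

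Fix a state $s$ in layer $h$, and put $u(\mathbf a)=r(s,\mathbf a)+\sum_{s'}P(s'|s,\mathbf a)V(s')$. For agent $i$, let $y^l(a)$ be the value of $u$ against the teammates' actions at $s$ in batch $l$. Let $d^l$ be the probability of $s$ in that batch. Before the tolerance is charged at $s$, its Q-values there are $U^k+o(1)$, where $U^k$ averages the $y^l$ with weights proportional to $\beta^{k-l}d^l$. Hence
$$U^k=(1-\alpha_k)U^{k-1}+\alpha_ky^k,\qquad\alpha_k\ge(1-\beta)d_{\min}.$$

At a switch from $a$ to $b$, we have
$$U^k(b)-U^k(a)\ge\varepsilon-o(1),\qquad U^{k-1}(b)-U^{k-1}(a)\le\varepsilon+o(1).$$
It follows that $y^k(b)-y^k(a)\ge\varepsilon-o(1)$. Every sufficiently late switch at $s$ thus strictly increases $u$, so there are finitely many.

**Sufficiency in (b).** Without replay, the learner solves its true MDP with the tolerance charged. Its old policy incurs no charge. The true value of its new policy is therefore at least the old value at every state, and is larger by at least $\varepsilon$ wherever the action changes. So there are finitely many switches.

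**Preparation for necessity.** A one-step game can be viewed as an episodic or a discounted game with one state. By Theorem 1(b), we may therefore assume that $w$ is a monotone renewal profile. Put
$$F_r=\sum_{j\ge1,\ j\equiv r\ (\mathrm{mod}\ 4)}f_j,\qquad r=0,1,2,3.$$
Then $\sum_rF_r<1$, and $W(-1)>0$ by (3).

Both constructions use rotations with $p=4$. We compute the replay MDPs for an infinite periodic past, and we show that the prescribed action is strictly optimal at every state and turn. Optimal Q-functions depend continuously on rewards and transitions. So after a long warm-up along the same sequence, the sequence is forced for all small $\varepsilon$.

**Necessity in (a).** If $f_2=0$, then $w_j=f_1^j$. Assume therefore that $f_2>0$. For $k,d\in\mathbb Z_4$ and a small $\sigma>0$, define
$$R(k,d)=\sigma\mathbf 1[d\ne0]+\mathbf 1[d=1,\ k\text{ odd}],$$
$$\Phi(k,d)=-R(k,d)+\sum_{j\ge1}f_jR(k-j,d+j).$$
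By (3),
$$\sum_jw_j\Phi(k-j,d+j)=-R(k,d).\tag{8}$$
Direct substitution gives $\Phi(k,0)-\Phi(k,-1)=(-1)^k\lambda_k$, where $\lambda_k$ depends only on the parity of $k$:
$$\lambda_0=F_1+\sigma(1-F_0+F_1),\qquad\lambda_1=F_2-\sigma(1-F_0+F_1).$$
Choose $\sigma$ so that both lie in $(0,1)$.

The game has four agents, an initial state $s_0$, and second-layer states $s_1$ and $s_2$.

- At $s_2$, no agent has a choice and the reward is zero.
- At $s_1$, agents 1, 2 and 3 choose from $\mathbb Z_4$. The reward at $z(k,i,d)$ is
$$\frac{\Phi(k,d)-\Phi(k,0)}{\lambda_k}+(-1)^k\Big(i-\frac32\Big),$$
and it is zero elsewhere. For $d=-1$ this equals $(-1)^k(i-\frac52)$, so the definition respects (6).
- At $s_0$, every agent chooses from $\{0,1\}$. Let $b$ be the action of agent 4, and fix $0<\kappa<\min(\lambda_0,\lambda_1)/4$. If agents 1, 2 and 3 all play $0$, the reward is zero and $s_1$ follows with probability $\kappa(1+b)$. Otherwise the reward is $-M$ and $s_1$ follows with probability $\lambda_b/2-\kappa(1+b)$.

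We prescribe that agents 1, 2 and 3 play $0$ at $s_0$ and rotate at $s_1$. At its turn in round $k$, agent 4 chooses $b=(k+1)\bmod2$.

For large $M$, action $0$ is strictly optimal at $s_0$ for the first three agents. When one of them explores in round $k$, we have $b\equiv k\pmod2$, so it reaches $s_1$ with probability $\lambda_k/4$. Its replay weights at $s_1$ are thus proportional to $w_j\lambda_{k-j}$. By (7) and (8), the replay value of action $k+d$ is a positive multiple of $-R(k,d)$ plus a term independent of $d$. So $d=0$ is strictly optimal.

When agent 4 explores, it reaches $s_1$ with the constant probability $3\kappa/2$, and in round $k$ it sees the reward $\frac32(-1)^k$ there. Its replay value of $s_1$ is $\frac32(-1)^kW(-1)/Z$. It therefore strictly prefers $b=1$ in even rounds and $b=0$ in odd rounds, as prescribed.

In even rounds, each switch at $s_1$ raises the true reward there by $1$. So the cycle contains non-equilibria.

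**Necessity in (b).** Assume that $f_1>0$. On $\mathbb Z_4$, put
$$R(0)=0,\qquad R(1)=1-F_0+F_2,\qquad R(2)=R(3)=F_1+F_2,$$
$$g_0(d)=-R(d)+\sum_{j\ge1}(-1)^jf_jR(d+j).$$
By (3) with $-z$ in place of $z$, we have $\sum_j(-1)^jw_jg_0(d+j)=-R(d)$. Also
$$g_0(0)-g_0(-1)=-(F_1+F_2)R(1)+(F_2+F_3)R(2)+(1-F_0-F_3)R(3)=0.$$
Subtracting a constant and scaling gives $g$ with $|g|<1/2$ and $g(0)=g(-1)=0$ such that
$$G(d)=\frac1Z\sum_j(-1)^jw_jg(d+j)$$
satisfies $G(d)\le G(0)-\mu$ for all $d\ne0$ and some $\mu>0$. None of these quantities depends on $n$.

Let the states be $S=\{1,\mathrm i,-1,-\mathrm i\}\subset\mathbb C$, with the uniform initial law. Put $\zeta=e^{\mathrm i\pi/n}$ and $m=nk+i$. For a nonzero complex $c$ chosen below, let $\rho(-1)=c/\zeta$, and let $\rho(d)=c$ for the other $d\in\mathbb Z_4$. At the joint action $z(k,i,d)$, set
$$r(s)=\operatorname{Re}\big(\bar s\,\zeta^m\rho(d)\big),\qquad P(s'|s)=\tfrac14\Big(1+2\operatorname{Re}\big(\overline{s'}\,\zeta^mg(d)\big)\Big).$$
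These definitions respect (6). The probabilities are positive, and the mean of $s'$ is $\zeta^mg(d)$. All other joint actions give reward zero and a uniform next state.

Each agent also chooses a multiplier in $S$. The next state is multiplied by the product of the multipliers, and each multiplier other than $1$ costs the team $3$. Under uniform exploration the next state is uniform. Hence every batch has the uniform state distribution, and the replay weights are $w_j/Z$ at every state.

We prescribe the rotation at every state, with all multipliers equal to $1$. Since $\zeta^{m-nj}=(-1)^j\zeta^m$, (7) shows that in the replay MDP, action $k+d$ with multiplier $1$ has mean next state $\zeta^mG(d)$. Its reward is $\operatorname{Re}(\bar s\,\zeta^mq(d))$, where
$$q(d)=\frac1Z\sum_j(-1)^jw_j\rho(d+j)=c\,\big(W(-1)/Z+O(1/n)\big).$$
As $W(-1)>0$, for large $n$ we can choose $c$ so that $q(0)=1$ and $|q(d)-1|<\gamma\mu$ for all $d$.

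Put
$$V(s)=\operatorname{Re}(\bar s\,\zeta^m)+\frac{\gamma G(0)}{1-\gamma}.$$
For action $k+d$ with multiplier $1$, the Bellman backup of $V$ minus $V(s)$ is
$$\operatorname{Re}\big(\bar s\,\zeta^m(q(d)-1)\big)+\gamma\big(G(d)-G(0)\big).$$
This is zero for $d=0$ and negative otherwise. Any other multiplier costs $3$ and gains at most $2\gamma$. So $V$ is the optimal value function, and the prescribed action is strictly optimal at every state.

Finally, the joint actions $z(k,i,-1)$ and $z(k,i,0)$ both give a uniform next state. Their rewards differ by $\operatorname{Re}(\bar s\,\zeta^mc(1-1/\zeta))$, which is positive for some $s$. Switching at that state alone raises the true return, so the cycle consists of non-equilibria. ∎

### A.6 Proof for Theorem 3

Put $\beta=1-\alpha$. In this proof, $U^k$ denotes an agent's unnormalized replay value, defined by $U^0=0$ and $U^k=\beta U^{k-1}+\alpha y^k$. Then $0\le U^k\le1$ and $\|U^k-U^{k-1}\|_\infty\le\alpha$. The hypothesis on $\alpha$ implies $\alpha\le\eta$.

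**Step 1: estimation.** Let $\varphi$ be a $[0,1]$-valued function of an episode, and let $S_k$ be its sum over an agent's buffer. Then
$$S_k=\beta S_{k-1}+\mathbb E_{B^k}\varphi+\xi_k.$$
Given the past, $\xi_k$ is a sum of independent centered variables bounded by $1$, one for the new episode and one for each possible deletion.

If the previous buffer size is at most $2/\alpha$, their total variance is at most $3$. In that case $\mathbb E[e^{\lambda\xi_k}\mid\text{past}]\le e^{3\lambda^2}$ for $|\lambda|\le1$. Let $\xi_k'$ equal $\xi_k$ on this event and zero otherwise. The Chernoff bound with $\lambda=x/6$ gives, for $0<x\le1$,
$$\Pr\Big(\alpha\Big|\sum_{l\le k}\beta^{k-l}\xi_l'\Big|>x\Big)\le2e^{-x^2/(12\alpha)}.$$
The buffer size is a sum of independent Bernoulli variables with total mean at most $1/\alpha$. It exceeds $2/\alpha$ with probability at most $e^{-1/(3\alpha)}$.

Apply this with $x=\eta/(2\Gamma)$ to three kinds of function: the indicator of a history $\tau$, the indicator of a pair $(\tau,a)$, and the reward collected at $(\tau,a)$. There are at most $3H(A|Y|)^H\le\Gamma$ such functions per agent. Write $\hat D(\tau)$, $\hat D(\tau,a)$ and $\hat\rho(\tau,a)$ for the corresponding values of $\alpha S_k$. By a union bound, with probability at least $1-\delta/2$, they are all within $x$ of their values $D(\tau)$, $D(\tau,a)$ and $\rho(\tau,a)$ under $\alpha\sum_l\beta^{k-l}B^l$, for all agents and all $k\le K$. Call this event $\mathcal E$.

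Fix a policy $\pi$, and write $a=\pi(\tau)$. Let $\hat V(\tau)\in[0,1]$ be its value in the empirical replay MDP, and put $\hat M(\tau)=\hat D(\tau)\hat V(\tau)$. The empirical Bellman equation reads
$$\hat D(\tau,a)\hat V(\tau)=\hat\rho(\tau,a)+\sum_o\hat M(\tau,a,o).$$
On $\mathcal E$, we have $|\hat D(\tau)-A_i\hat D(\tau,a)|\le(1+A)x$. The exact counterpart $M$ of $\hat M$ satisfies
$$M(\tau)=A_i\Big[\rho(\tau,a)+\sum_oM(\tau,a,o)\Big].$$
So the largest error $e_h$ in $\hat M$ at step $h$ obeys
$$e_h\le3Ax+A|Y|e_{h+1},\qquad e_{H+1}=0.$$
This gives $|Y|e_1\le\Gamma x$. Now $\hat U^k(\pi)=\sum_o\hat M(o)$, and Lemma 1 gives $U^k(\pi)=\sum_oM(o)$. Therefore, on $\mathcal E$,
$$\|\hat U^k-U^k\|_\infty\le\eta/2.\tag{9}$$

**Step 2: separated switches improve the return.** Put $t=\lceil8\eta/(\varepsilon\alpha)\rceil$. Then $\alpha t\le9\eta/\varepsilon\le1$, so
$$1-\beta^t\ge\alpha t/2\ge4\eta/\varepsilon.$$
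Count switches from the end of the first round after the warm-up, and regard that moment as switch number zero. Call a later switch *hasty* if it comes fewer than $nt$ turns after the preceding one.

Assume $\mathcal E$, and consider a switch from $\pi$ to $\pi'$ in round $k$ that is not hasty. Let $\theta$ be the tolerance used, and put $I=y^k(\pi')-y^k(\pi)$. After its turn in round $k-t$, the agent held $\pi$, and its estimated gain from $\pi'$ was at most $\theta$. The joint policy has been constant since then. By (9),
$$\theta-\eta<U^k(\pi')-U^k(\pi)\le\beta^t(\theta+\eta)+(1-\beta^t)I.$$
Hence $I>\theta-2\eta/(1-\beta^t)\ge\varepsilon/2$.

**Step 3: hasty switches are unlikely.** The *estimated gap* of $\pi$ is $\max\hat U^k-\hat U^k(\pi)$. By (9), on $\mathcal E$ it changes by at most
$$\Delta=2\eta+2\alpha t\le20\eta/\varepsilon$$
over $t$ rounds. Suppose that switch $q+1$ is hasty and uses the tolerance $\theta$. Consider the switching agent's last turn at or before switch $q$. Let $\hat g$ be the estimated gap, at that turn, of the policy it held after the turn. Then, on $\mathcal E$,
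$$\hat g\le\theta<\hat g+\Delta.\tag{10}$$

List the tolerances in the order in which they are drawn. Fix a position in this list, and fix all randomness except the tolerance $\theta$ in that position. Until $\theta$ triggers a switch, the run agrees with the run in which $\theta=\infty$. For each $q\in\{0,\dots,N-1\}$, the latter run determines the only possible value of $\hat g$ in (10). So $\theta$ must fall in one of $N$ intervals of length $\Delta$ that do not depend on $\theta$. This has probability at most $N\Delta/\varepsilon$.

The first $N$ counted switches use tolerances among the first $2n+N$ in the list. The probability that $\mathcal E$ holds and one of these switches is hasty is therefore at most
$$(2n+N)N\Delta/\varepsilon\le\delta/2.$$

**Step 4: conclusion.** With probability at least $1-\delta$, the event $\mathcal E$ holds and none of the first $N$ switches is hasty. Each of them then raises $J$ by more than $\varepsilon/2$. Since $J\in[0,1]$, there are at most $N-1$ counted switches in total. This proves the first claim.

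Put $T=\lceil\alpha^{-1}\log(4/\varepsilon)\rceil$. After $T$ rounds without a switch, $\|U^k-y^k\|_\infty\le\beta^T\le\varepsilon/4$. No agent can then gain more than $2\varepsilon+\eta+\varepsilon/2\le3\varepsilon$ by deviating. Each switch, including switch zero, excludes at most $T$ rounds. This proves the second claim. ∎

### A.7 Proof for Theorem 4

**The game is well defined.** The Hamming distance between $z_v$ and $z_{v'}$ equals the cyclic distance between $v$ and $v'$ modulo 24. Hence a flip stays on the cycle only when $t\in\{-1,0\}$, and those two columns agree with the rewards $0,5,10$.

The only other coincidence is that flipping agent $i$ at $z_{i-2}$ gives the same joint action as flipping agent $i-1$ at $z_i$. For $i\equiv1,2,0\pmod3$ respectively, the two assigned rewards agree:
$$10-1=5+4,\qquad0-1=10-11,\qquad5-10=0-5.$$

**Setup.** Measure time in units of $L$ rounds, and put $\delta=\varepsilon_0+1/L$. All implied constants below are absolute, and $\delta$ is taken small. Under either recording convention, a replay gain equals the corresponding time average over the last unit, up to $O(1/L)$, as long as the window meets a bounded number of joint actions.

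In the warm-up, follow the cycle for at least one lap with $\lfloor L/6\rfloor$ rounds per joint action, and stop halfway through a joint action. We show by induction that play continues along the cycle and that each $z_v$ lasts $x_v=1/6+O(\delta)$. Suppose that $z_{m-1}$ has been in force for a time $x\le1/5$. The window then meets only $z_{m-8},\dots,z_{m-1}$.

**The next agent flips on time.** If $m\not\equiv0\pmod3$, the replay gain of agent $m$ is, up to $O(1/L)$,
$$5x-(1-x)=6x-1.$$
Provided that no other agent flips first, it flips at $x=1/6+O(\delta)$. This error does not depend on the errors in earlier durations.

If $m\equiv0\pmod3$, its gain is, up to $O(1/L)$,
$$110x_{m-3}-10x_{m-2}-10x-30(1-x_{m-3}-x_{m-2}-x)=20\big(x-\tfrac16\big)+O(\delta).$$
Both $x_{m-3}$ and $x_{m-2}$ come from the previous case or from the warm-up, so errors do not accumulate. Again the flip occurs at $x=1/6+O(\delta)$.

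**No other agent flips first.** Consider an agent whose latest flip produced $z_q$, where $m-11\le q\le m-1$. The table lists its gain from reversing that flip against the teammates in $z_{q+t}$.

| | $-7\le t\le-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2\le t\le8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|---|---|
| $q\equiv1$ | $1$ | $1$ | $1$ | $-5$ | $-5$ | $-11$ | $-1$ | $-1$ | $-1$ |
| $q\equiv2$ | $1$ | $1$ | $1$ | $-5$ | $-5$ | $-5$ | $-1$ | $-1$ | $-1$ |
| $q\equiv0$ | $30$ | $-110$ | $10$ | $10$ | $10$ | $4$ | $-30$ | $110$ | $-10$ |

In each row, the sum over six consecutive values of $t$ ending at any of $0,\dots,10$ is at most $-6$. If all durations were exactly $1/6$, the replay gain would interpolate linearly between one sixth of these sums. So for $q\le m-2$, the gain is at most $-1+O(\delta)<0$ until agent $m$ flips.

It remains to treat $q=m-1$. Immediately after that agent's flip, its gain from reversing is negative. If the warm-up ends during $z_q$, the gain is at most $-1/2+O(\delta)$ at that moment. While $z_q$ remains in force, each new batch has $t=0$ and replaces a batch with $t\le-4$, whose entry is larger. So the gain stays negative.

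This completes the induction. Choosing $\varepsilon_0$ and $1/L_0$ small enough places every duration in $[1/7,1/5]$. ∎
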